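# The Reset-Window Law for Any Number of Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees $N$ short episodes of a time-homogeneous controlled process with $S$ hidden states, and must then control a fresh episode of length $H$. We determine its minimax loss without observability, mixing or conditioning assumptions. For a uniform reset and any fixed window of at least $2S-1$ observations, the loss is

$$\min\{H,\ H^{S-1/2}N^{-1/4},\ H^{2S-1}N^{-1/2}\}$$

up to factors independent of $N$ and $H$. Each additional hidden state therefore multiplies the data requirement by order $H^4$, and creates no new regime. With at most $2S-3$ observations per episode, the loss is linear in $H$ for every $N$. We also find the dependence on the reset: the fourth-root regime disappears once a hidden state may have reset probability below $1/H$. The upper bound is attained by fitting short-window probabilities and planning in the fit. A single two-model family gives every lower bound, and it allows adaptive training and learning during deployment.

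## 1 Introduction

A world model trained on short episodes has to support decisions whose consequences arrive much later. Anonymous (2026) priced this extrapolation for two hidden states. With binary actions and observations, a uniform reset and three observations per training episode, the minimax control loss has order $\min\{H,H^{3/2}N^{-1/4},H^3N^{-1/2}\}$. That paper also gives two three-state models that triples cannot distinguish. It leaves open the rate for more states, the window they need, and the effect of an unknown reset.

The two-state answer does not indicate what to expect in general. Its proof rests on explicit moment identities, and in finite mixtures the root of $N$ in the estimation rate deteriorates as components are added (Heinrich and Kahn, 2018). We show that control behaves differently: the same three regimes occur for every $S$.

We make three contributions.

1. **The minimax law for every number of states.** Suppose the unknown reset gives each state probability at least $\eta\in[0,1/S]$. For every fixed window $L\ge 2S-1$, the minimax loss has order
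$$F(N,H)=\min\Big\{H,\ \frac{H^{S-1/2}}{(\eta^2N)^{1/4}},\ \frac{H^{2S-1}}{\sqrt N}\Big\}.\tag{1}$$
The constants do not depend on $N$, $H$ or $\eta$. The middle term is omitted when $\eta=0$.

2. **The window threshold.** Windows of length at most $2S-3$ leave loss of order $H$, however many are collected. For arbitrary resets this extends to length $2S-2$, so the threshold is exactly $2S-1$.

3. **The laws for two neighboring interfaces.** If the learner may start a window in any hidden state, the loss becomes $\min\{H,H^SN^{-1/2}\}$. If it knows only that the process has predictive rank at most $S$, the loss is $\min\{H,H^{2S-1}N^{-1/2}\}$.

The results hold for arbitrary finite action and observation alphabets. They are sharp in the sample size, the horizon and the reset floor. We do not optimize the dependence of the constants on $S$ or on the alphabets.

## 2 Controlled latent-process interface

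Fix finite sets $\mathcal A$ and $\mathcal X$ with $|\mathcal A|\ge2$, and a known reward $r:\mathcal X\to[0,1]$ that takes both values $0$ and $1$. A model $M$ on the states $\{1,\dots,S\}$ consists of a reset law $\nu$, emission vectors $p_x$ and stochastic matrices $T_a$:

$$Z_0\sim\nu,\qquad \mathbb P(X_t=x\mid Z_t=i)=p_x(i),\qquad \mathbb P(Z_{t+1}=j\mid Z_t=i,A_t=a)=T_a(i,j).$$

The action $A_t$ is chosen after $X_t$ is seen, and $Z_t$ is never seen. Let $\mathcal C(S,\eta)$ contain all models with $\min_i\nu(i)\ge\eta$. Thus $\eta=1/S$ means a known uniform reset, and $\eta=0$ means an arbitrary unknown one.

Training provides $N$ windows. Each starts from an independent reset and has $L$ observations and $L-1$ actions, which the learner may choose adaptively. The learner then outputs a policy $\hat\pi$ defined on all observable histories. Write $V_M(\pi)=\mathbb E_M^\pi\sum_{t=0}^{H-1}r(X_t)$, let $V_M^*$ be its maximum over such policies, and set

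$$R_{S,\eta}(N,L,H)=\inf_{\text{learners}}\ \sup_{M\in\mathcal C(S,\eta)}\mathbb E\big[V_M^*-V_M(\hat\pi)\big].$$

Constants $c>0$ depend only on $S$. Constants $C$ depend only on $S$, $|\mathcal A|$ and $|\mathcal X|$. Both may change from line to line.

### 2.1 The interface question

A *test* of length $k$ is an observation word $x_0,\dots,x_{k-1}$ together with imposed actions $a_0,\dots,a_{k-2}$. For a true model $M$ and a fitted model $M'$, three quantities matter:

- The **window discrepancy** $w$ is the largest difference between their probabilities for a test of length at most $2S-1$.
- The **reward discrepancy** is $\Delta=\max_{\pi,\,t<H}|\mathbb E_M^\pi r(X_t)-\mathbb E_{M'}^\pi r(X_t)|$.
- The **signal** of the true model is $s=\max_{a,x,i}|(T_ap_x)(i)-\nu p_x|$.

Data make $w$ small. Planning in $M'$ is safe if either $\Delta$ or $s$ is small. The question is how large $\Delta$ and $s$ can be simultaneously when $w$ is small.

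## 3 Joint minimax law

**Theorem 1 (reset-window law).** Let $S\ge2$, $0\le\eta\le1/S$, $H\ge2S-1$ and $N\ge1$.

(i) If $2S-1\le L\le H$, then
$$c\,F(N,H/L)\ \le\ R_{S,\eta}(N,L,H)\ \le\ C\,F(N,H).$$

(ii) If $L\le2S-3$, or if $\eta=0$ and $L\le2S-2$, then
$$cH\le R_{S,\eta}(N,L,H)\le H.$$

The lower bounds hold even if the learner is told the reset and the emissions. The learner in the upper bound logs uniformly random actions and does not know $\eta$.

Since $F(N,H/L)\ge L^{-(2S-1)}F(N,H)$, part (i) gives $R_{S,\eta}\asymp F$ for each fixed $L$. It also determines all exponents when $L=H^{o(1)}$. The case $S=2$, $\eta=1/2$, $L=3$ recovers the order found by Anonymous (2026) for the full two-state class. Part (ii) shows that three states observed through triples cost order $H$.

### 3.1 Reading the rate

For $\eta\ge1/H$ there are three regimes.

*Table 1: Regimes for a fixed window of length at least $2S-1$.*

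| Budget | Loss | Emission contrast in the hard instance |
|---|---|---|
| $N\le H^{4S-6}/\eta^2$ | $H$ | constant |
| $H^{4S-6}/\eta^2\le N\le\eta^2H^{4S-2}$ | $H^{S-1/2}(\eta^2N)^{-1/4}$ | between $1/(\eta H)$ and a constant |
| $N\ge\eta^2H^{4S-2}$ | $H^{2S-1}N^{-1/2}$ | below $1/(\eta H)$ |

For $\eta<1/H$ the middle row is absent, and the other two meet at $N=H^{4S-4}$.

Under a uniform reset, the $S$-state formula is the two-state formula with $N$ replaced by $N/H^{4(S-2)}$.

### 3.2 Proof roadmap and lower-bound intuition

Arrange the states in a path, with moves that occur at rate about $1/H$. State $1$ emits the rewarded symbol with extra probability $\rho$. The action changes the rates on the last edge, and the learner does not know which action is better.

To notice this, a window must contain a disturbance that travels to the last edge, meets the action, and travels back. That takes $2S-3$ slow moves, and reading the result costs a factor $\rho$. The disturbance must also be started. Drift starts it at cost $1/H$, while conditioning on an early observation starts it at cost $\eta\rho$. The window discrepancy therefore has order at most

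$$\rho\,(1/H+\eta\rho)\,H^{-(2S-3)},$$

whereas the decision is worth $H\rho$. Setting this bound equal to $N^{-1/2}$ gives (1). The signal enters at most twice, which accounts for the fourth root.

The upper bound shows that no pair of models is worse than this example.

**Theorem 2 (window-to-reward transfer).** For any $M\in\mathcal C(S,\eta)$, any $S$-state model $M'$ and any $H\ge1$,
$$\Delta\le C\,H^{2S-2}\,w,\qquad \eta\,s\,\Delta\le C\,H^{2S-3}\,w.\tag{2}$$

The proof places the two models side by side in $\mathbb R^{2S}$ and orders directions by how strongly short tests express them. Passing from one direction to the next costs at most a factor $H$, which by itself would give $H^{2S-1}$. Centering the reward removes the first factor. A reset that charges every state then forces one further step to cost at most $1/(\eta s)$. Appendix A proves Theorem 2, and Appendix B proves the lower bounds.

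### 3.3 Constructive upper bound

The learner uses independent uniform actions and keeps the first $2S-1$ observations of each window. It estimates the probability of a test of length $k$ by $|\mathcal A|^{k-1}$ times the empirical frequency of that test. These estimates are unbiased and finite in number, so their maximum error $E_N$ satisfies $\mathbb EE_N\le CN^{-1/2}$.

The learner selects an $S$-state model $M'$ with the smallest maximum residual and outputs an optimal policy for $M'$. The true model is a candidate, so $w\le2E_N$.

Let $\ell=V_M^*-V_M(\hat\pi)$. Optimality in $M'$ gives $\ell\le2H\Delta$. In the true model, under any policy, the expected reward at each time lies within $|\mathcal X|s$ of the expected reward at time zero. Hence also $\ell\le2|\mathcal X|Hs$. By Theorem 2,

$$\ell\le CH^{2S-1}w,\qquad \eta\,\ell^2\le CH^2\,\eta s\Delta\le CH^{2S-1}w.$$

Taking expectations, and using Jensen's inequality and $\ell\le H$, proves the upper bounds in Theorem 1.

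For fixed $S$ and alphabets, both steps can be made polynomial in $N$ and $H$. Fitting over a parameter grid of mesh $N^{-1/2}$ adds $O(N^{-1/2})$ to $w$. In backward planning, retain one policy value vector from each occupied cell of a grid of mesh $N^{-1/2}/H$ in $[0,H]^S$. Bellman backups are nonexpansive, so this loses at most $N^{-1/2}\le F(N,H)$.

## 4 Why the reset matters

Two changes to the interface show where the factor $H^4$ per state comes from.

In the *state-reset* interface, the learner may start each training window either from $\nu$ or from a hidden state of its choice. Later states remain hidden.

In the *predictive-rank* interface, no latent model is assumed. Regard the conditional probability of each test as a function of the preceding history, which has positive probability and is empty or ends in an action. The class consists of all controlled processes for which these functions span a space of dimension at most $S$ (Littman et al., 2001).

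**Proposition 3.** Fix $L\ge2S-1$, and let $H\ge L$ and $N\ge1$. The following hold up to factors depending only on $S$, $L$ and the alphabets.

(a) With state resets, the minimax loss over $\mathcal C(S,\eta)$ is $\min\{H,H^SN^{-1/2}\}$.

(b) Over processes of predictive rank at most $S$, the minimax loss is $\min\{H,H^{2S-1}N^{-1/2}\}$.

The proof is in Appendix C.

*Table 2: Windows needed for loss $\varepsilon H$, when $\varepsilon$ is below a small constant.*

| Interface | Order of $N$ |
|---|---|
| Predictive rank $S$, or $S$ states with an arbitrary reset | $H^{4S-4}/\varepsilon^2$ |
| $S$ states, uniform reset | $\min\{H^{4S-6}/\varepsilon^4,\ H^{4S-4}/\varepsilon^2\}$ |
| $S$ states, state resets | $H^{2S-2}/\varepsilon^2$ |

Each hidden state costs a factor $H^2$ because it may be slow to reach, and another $H^2$ because its effect may be slow to appear. State resets remove only the first cost.

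## 5 Boundary and related work

The closest result is that of Anonymous (2026). We take from it the problem, the strategy of planning in a valid fitted model, and the idea of balancing a signal-dependent transfer bound against a bound on the spread of policy values. At $S=2$ and $\eta=1/2$, our hard family has the form of that paper's weak-signal pair. The new ingredients are Theorem 2, the path construction, and a deployment argument that covers all signal strengths at once. Projecting empirical moments onto valid ones also underlies the mixture estimator of Wu and Yang (2020).

That words of length $2S-1$ decide exact equivalence of two $S$-state machines is classical (Paz, 1971). This fact gives no rate.

Our upper bound borrows from the theory of the joint spectral radius, including the device of comparing two norms in an adapted basis. Lemma 4 uses the mechanism of Bochi's inequality (Bochi, 2003). Lemma 5 is a branching relative of the uniform $k^{d-1}$ bound on matrix products conjectured by Epperlein and Wirth (2023), for which see Colbrook and Stepaniants (2026). We prove both lemmas directly. The exponent $d-1$ alone would give loss $H^{2S}N^{-1/2}$ and no middle regime.

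*Table 3: Neighboring statistical results.*

| Work | Setting | Difference here |
|---|---|---|
| Hsu et al. (2012); Jin et al. (2020); Liu et al. (2022); Zhang et al. (2026) | Rank or revealing conditions | No singular value enters the bound |
| Jordan and Kamgarpour (2026) | Floors on transitions and emissions | Both kernels may have zeros |
| Abraham et al. (2022) | Sharp parameter rates for two-state HMMs | Control loss, for any $S$ |
| Anonymous (2026) | Sharp control rate for two states and a uniform reset | Any $S$, alphabets and reset floor |

## 6 Limitations

When $\eta>0$, the single window length $L=2S-2$ is not settled. The two sides of Theorem 1(i) do not match when $L$ grows like a power of $H$. The constants deteriorate rapidly with $S$, and the learner is not practical. The hard instances depend on $N$ and $H$ and have transition probabilities of order $1/H$, so they do not apply under a fixed transition floor. Rewards and emissions do not depend directly on the action.

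## 7 Conclusion

For any number of hidden states, windows of $2S-1$ observations support long-horizon control at the rate (1), and no fixed window does better. The number of states sets the powers of the horizon. The least likely reset state determines whether a fourth-root regime occurs.

## References

K. Abraham, Z. Naulet, and E. Gassiat. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2022.

Anonymous. Reset-window limits for latent world-model interfaces. Manuscript under review, 2026.

J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications*, 368:71–81, 2003.

M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

J. Epperlein and F. Wirth. The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633, 2023.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

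D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480, 2012.

C. Jin, S. Kakade, A. Krishnamurthy, and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*, 2020.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

P. Jordan and M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.

M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. *NeurIPS*, 2001.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? arXiv:2204.08967, 2022.

A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

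J. Zhang, S. Amin, J. Zhang, and P. Jaillet. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.

---

# Supplementary Material

## A Proof of the transfer theorem

### A.1 Joint representation

Put $n=2S$. A column vector is a function on the disjoint union of the states of $M$ and $M'$. Write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm, so that

$$\|f\|\le|f|\le\sqrt n\,\|f\|.\tag{3}$$

Let $p_x$ be the concatenated emission vector and $T_a$ the block-diagonal transition matrix. Set

$$B_{x,a}=\operatorname{diag}(p_x)T_a,\qquad \alpha=(\nu,-\nu'),\qquad \phi=\sum_xr(x)p_x.$$

Then $\|B_{x,a}\|\le1$, $B_{x,a}\mathbf 1=p_x$ and $\alpha\mathbf 1=0$. For a word $\omega$ in the letters $(x,a)$, let $B_\omega$ be the corresponding product. The number $\alpha B_\omega\mathbf 1$ is the difference between two test probabilities, so

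$$w=\max_{|\omega|<n}|\alpha B_\omega\mathbf 1|.$$

A *backup* of vectors $(f^x)_{x\in\mathcal X}$ is $\sum_xB_{x,a(x)}f^x$, for any map $a:\mathcal X\to\mathcal A$. Each of its coordinates is an average of coordinates of the $f^x$. Therefore

$$\Big\|\sum_xB_{x,a(x)}f^x\Big\|\le\max_x\|f^x\|,\qquad \sum_xB_{x,a(x)}\mathbf 1=\mathbf 1.\tag{4}$$

Let $\mathcal F_0(g)=\{g\}$, and let $\mathcal F_{t+1}(g)$ consist of all backups of vectors from $\mathcal F_t(g)$.

For a deterministic policy, the expectation of $r(X_t)$ as a function of the initial state belongs to $\mathcal F_t(\phi)$. Randomized policies are mixtures of deterministic ones. By (4) and $\alpha\mathbf 1=0$, for every real $\mu$,

$$\Delta\le\max\{|\alpha f|:\ f\in\mathcal F_t(\phi-\mu\mathbf 1),\ t<H\}.\tag{5}$$

### A.2 The body of tests

Put $\lambda=\frac12n^{-3n}$. Let $K$ be the closed convex hull of the vectors $\pm\lambda^{|\omega|}B_\omega\mathbf 1$, over words of all lengths. It lies in the unit cube, and $\lambda BK\subseteq K$ for every letter matrix $B$. Its span $E$ is invariant under all letters and has some dimension $d\le n$.

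John's theorem (John, 1948) states that a symmetric convex body in dimension $d$ contains a centered ellipsoid $\mathcal E$ and is contained in $\sqrt d\,\mathcal E$. Apply it to $K$. Let $b_1,\dots,b_d$ be orthonormal principal directions of $\mathcal E$, with semiaxes

$$\sqrt n\ge\sigma_1\ge\dots\ge\sigma_d>0.$$

Put $\sigma_k=0$ for $k>d$. Write $f_i=\langle f,b_i\rangle$ and $B_{ij}=\langle Bb_j,b_i\rangle$. Then

$$\sigma_ib_i\in K,\qquad |f_i|\le\sqrt n\,\sigma_i\ \ (f\in K),\qquad |B_{ij}|\le\sqrt n\min\Big\{1,\frac{\sigma_i}{\lambda\sigma_j}\Big\}.\tag{6}$$

The last bound follows from (3) and from $\lambda\sigma_jBb_j\in K$.

**Lemma 4 (short tests control the body).** Every linear functional $\psi$ satisfies
$$\sup_K|\psi|\le\max_{|\omega|<n}|\psi B_\omega\mathbf 1|.$$
In particular, $|\alpha|\le w$ on $K$.

*Proof.* In the basis $(\sigma_ib_i)$, the $(i,j)$ entry of $\lambda B$ is bounded both by $\sqrt n$ and by $\lambda\sqrt n\,\sigma_j/\sigma_i$.

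An entry of a product of $d$ such matrices is a sum over at most $n^{d-1}$ index paths. Each path has $d+1$ indices, so it contains a closed subpath. Use the second bound on that subpath, where the ratios cancel, and the first bound elsewhere. The path then contributes at most $\lambda n^{d/2}$.

A vector in $K$ has coordinates bounded by $\sqrt n$ in this basis. The absolute coordinates of its image under the product therefore sum to at most $\lambda n^{3(d+1)/2}\le1/2$. Since $\pm\sigma_ib_i\in K$, the image lies in $K/2$.

Thus every generator of $K$ coming from a word of length at least $d$ lies in $K/2$. It follows that

$$\sup_K|\psi|\le\max\Big\{\max_{|\omega|<d}|\psi B_\omega\mathbf 1|,\ \tfrac12\sup_K|\psi|\Big\},$$

which proves the lemma. ∎

We will twice use the following consequence of (6).

> $(\ast)$ For $k\in\{2,3\}$, any $k$ vectors in $CK$ have a linear combination whose largest absolute coefficient is $1$ and whose norm is at most $C'\sigma_k$.

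To see this, choose the combination orthogonal to all $b_i$ with $i<k$, and apply (6) to its remaining coordinates. The vectors $\mathbf 1$, $p_x$, $\phi$ and $T_ap_x=\sum_{x'}B_{x',a}p_x$ all belong to $CK$.

### A.3 Propagation through a policy tree

We first center the reward. By $(\ast)$, there are coefficients with $\max(|c_0|,|c_1|)=1$ and $\|c_0\mathbf 1+c_1\phi\|\le C_0\sigma_2$. If $C_0\sigma_2\le1/2$, then $|c_1|\ge1/2$, and we take $\mu=-c_0/c_1$. Otherwise we take $\mu=0$. In both cases $g=\phi-\mu\mathbf 1$ satisfies

$$g\in CK,\qquad \|g\|\le C\sigma_2.\tag{7}$$

For $1\le k\le d$, let $D_k(f)$ be the supremum-norm distance from $f\in E$ to $\operatorname{span}(b_1,\dots,b_{k-1})$. These seminorms decrease in $k$ and satisfy

$$|f_k|\le\sqrt n\,D_k(f),\qquad D_k(f)\le\sum_{i\ge k}|f_i|.\tag{8}$$

Let $y_k$ be the maximum of $D_k$ over $\bigcup_{t<H}\mathcal F_t(g)$, so that $y_1\ge y_2\ge\cdots$. Lemma 4 gives $|\alpha b_k|\le\min\{2,w/\sigma_k\}$. By (5) and (8),

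$$\Delta\le C\sum_{k=1}^dy_k\min\{1,w/\sigma_k\}.\tag{9}$$

**Lemma 5 (one factor of $H$ per direction).** We have $y_1\le C\sigma_2$, and

$$\frac{y_k}{\sigma_k}\le CH^{k-2}\quad(2\le k\le d),\qquad \frac{y_k}{\sigma_k}\le\frac{CH^{k-3}}{\sigma_3}\quad(3\le k\le d).$$

*Proof.* Consider a backup $f=\sum_xB_{x,a(x)}f^x$. Let $\bar f^x$ be a nearest point to $f^x$ in $\operatorname{span}(b_1,\dots,b_{k-1})$. By (4), the backup of the differences $f^x-\bar f^x$ has norm at most $\max_xD_k(f^x)$.

For $j<k$, equations (3) and (8) give

$$|\bar f^x_j|\le|f^x_j|+\sqrt n\,D_k(f^x)\le2\sqrt n\,D_j(f^x).$$

Equations (6) and (8) give $D_k(Bb_j)\le C\sigma_k/\sigma_j$. Consequently

$$D_k(f)\le\max_xD_k(f^x)+C\sum_{j<k}\frac{\sigma_k}{\sigma_j}\max_xD_j(f^x).$$

The first term on the right has coefficient exactly one. Iterate at most $H$ times, starting from $D_k(g)\le C\sigma_k$, to obtain

$$\frac{y_k}{\sigma_k}\le C+CH\sum_{j<k}\frac{y_j}{\sigma_j}.\tag{10}$$

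By (4) and (7), every $y_k$ is at most $C\sigma_2$. Hence $y_j/\sigma_j\le C$ for $j\le2$, and induction in (10) proves the first estimate. Likewise $y_j/\sigma_j\le C/\sigma_3$ for $j\le3$, and induction from $k=4$ proves the second. ∎

Lemma 5 and (9) give $\Delta\le CH^{n-2}w$. This is the first inequality of Theorem 2.

### A.4 Removing a second factor of $H$

On the states of the true model, define the row vectors

$$m_{x,a}=\nu B_{x,a}-(\nu p_x)\nu,\qquad \gamma=\max_{x,a}\|m_{x,a}\|_1.$$

The number $\gamma$ measures how far one step can move the belief from the reset. Each $m_{x,a}$ has total mass zero, and $\sum_xm_{x,a}=\nu T_a-\nu$.

**Lemma 6.** We have $(\gamma+\sigma_3)\Delta\le CH^{n-3}w$.

*Proof.* The terms of (9) with $k\le n-1$ are at most $CH^{n-3}w$, and $\gamma+\sigma_3\le C$. Only the term $k=n$ remains. It occurs only if $d=n$, so assume that $E=\mathbb R^n$.

The second estimate of Lemma 5 gives

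$$\sigma_3\,y_n\,w/\sigma_n\le CH^{n-3}w.$$

To treat $\gamma$, fix $B=B_{x,a}$ and consider the alternating form

$$\Omega(f,f')=(\alpha f)(\alpha Bf')-(\alpha f')(\alpha Bf).$$

By Lemma 4 and $\lambda BK\subseteq K$, both $\alpha$ and $\alpha B$ are bounded by $Cw$ on $K$. For $i<j$, this gives

$$|\Omega(b_i,b_j)|\le Cw/\sigma_i\le Cw/\sigma_{n-1}.$$

Hence $|\Omega(f,f')|\le Cw/\sigma_{n-1}$ whenever $\|f\|,\|f'\|\le1$.

Take $f$ to be the indicator of the true model's block, and let $f'$ be supported on that block. Then $\Omega(f,f')=m_{x,a}f'$. Maximizing over $f'$, $x$ and $a$ shows that $\gamma\sigma_{n-1}\le Cw$. The first estimate of Lemma 5 now gives

$$\gamma\,y_n\le\gamma\,y_{n-1}\le CH^{n-3}\gamma\sigma_{n-1}\le CH^{n-3}w.$$

This bounds the remaining term. ∎

### A.5 A spread reset exposes the signal

**Lemma 7.** We have $\eta s\le C(\gamma+\sigma_3)$.

*Proof.* Let $\operatorname{osc}$ denote the maximum minus the minimum over the true model's states. Choose $x^*$ to maximize $\operatorname{osc}p_{x^*}$, and put $q=p_{x^*}$ and $o=\operatorname{osc}q\le1$.

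Fix $a$ and $x$, and put $f=T_ap_x$. Then $\operatorname{osc}f\le o$. For each true state $i$,

$$|f(i)-\nu p_x|\le\operatorname{osc}f+|(\nu T_a-\nu)p_x|\le\operatorname{osc}f+C\gamma.$$

It therefore suffices to prove $\eta\operatorname{osc}f\le C(\gamma+\sigma_3)$.

By $(\ast)$, there are coefficients with $\max_i|c_i|=1$ and

$$\|c_0\mathbf 1+c_1q+c_2f\|\le C_1\sigma_3.$$

If $o\le20C_1\sigma_3$, we are done. Otherwise, taking oscillations gives $|c_1|\le|c_2|+1/10$. Evaluating at one state gives $|c_0|\le|c_1|+|c_2|+1/20$. Together these force $|c_2|\ge1/3$, so

$$f=\beta_0\mathbf 1+\beta q+\xi,\qquad\|\xi\|\le C\sigma_3.$$

Next,

$$\operatorname{Cov}_\nu(q,f)=m_{x^*,a}\,p_x-(\nu q)(\nu T_a-\nu)p_x.$$

Both row vectors on the right have mass zero and $\ell_1$ norm at most $C\gamma$. Since $\operatorname{osc}p_x\le o$, the covariance is at most $C\gamma o$ in absolute value. Also $|\operatorname{Cov}_\nu(q,\xi)|\le C\sigma_3o$.

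The states at which $q$ is largest and smallest each have reset mass at least $\eta$. Thus $\operatorname{Var}_\nu q\ge\eta o^2/2$, and

$$|\beta|\,\eta o^2/2\le|\beta|\operatorname{Var}_\nu q\le C(\gamma+\sigma_3)\,o.$$

Divide by $o$ and use $\operatorname{osc}f\le|\beta|o+C\sigma_3$. ∎

Lemmas 6 and 7 give $\eta s\Delta\le CH^{2S-3}w$, which completes the proof of Theorem 2.

## B Adaptive lower bound

All constants in this appendix depend only on $S$.

### B.1 The path family

Vectors now have $S$ coordinates. Write $\delta_j$ for the coordinate row vectors and $e_j$ for the coordinate column vectors. Put

$$\theta=\frac{1-\eta}{S-1}\ge\frac1S,\qquad \nu=(\eta,\theta,\dots,\theta),\qquad \tau=\theta-\eta\in[0,1].$$

Let $\mathcal L$ be the generator of the walk on the path $1,\dots,S$ with unit rate in each direction on every edge. Define

$$\kappa=(1-\tau)\delta_1+\tau\delta_2,\qquad Q=\mathcal L+\mathbf 1\kappa-I,$$

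$$u=\nu(S)e_{S-1}-\nu(S-1)e_S,\qquad v=\delta_{S-1}-\delta_S.$$

The matrix $Q$ is a generator with exit rates at most $3$, so $\|Q\|\le6$. Since $\nu\mathcal L=\tau(\delta_1-\delta_2)$,

$$\nu Q=\delta_1-\nu.\tag{11}$$

The matrix $uv$ has zero row sums and entries bounded by one. Its off-diagonal entries lie on the last edge, where the rates of $Q$ are at least one.

Assign each action a sign $a\in\{-1,+1\}$, using both signs. Label by $+1$ and $-1$ two observations with rewards $1$ and $0$. No other observation is emitted.

Let $h=\zeta/H$, where $\zeta\le1/8$ is a constant chosen below. For $|z|\le1/2$ and $0<\rho\le1/4$, the model $M_z$ has reset $\nu$ and

$$T_a=I+h(Q+za\,uv),\qquad p_x=\tfrac12\mathbf 1+x\rho e_1.$$

These transition matrices are stochastic, with diagonal entries at least $1/2$. Thus $M_z\in\mathcal C(S,\eta)$. Its value is

$$V_z(\pi)=H/2+\rho\,\mathbb E_z^\pi J,\qquad J=\sum_{t<H}\mathbf 1\{Z_t=1\}.\tag{12}$$

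For $0\le j\le S-1$, define the row and column spaces

$$\mathcal R_j=\operatorname{span}(\nu,\delta_1,\dots,\delta_j),\qquad \mathcal O_j=\operatorname{span}(\mathbf 1,e_1,\dots,e_j).$$

By (11) and the definition of $Q$, for $j\le S-2$,

$$\mathcal R_jQ\subseteq\mathcal R_{j+1},\qquad Q\mathcal O_j\subseteq\mathcal O_{j+1},\qquad \mathcal R_{S-2}\,u=0,\qquad v\,\mathcal O_{S-2}=0.\tag{13}$$

For $1\le j\le S-2$, modulo $\mathcal R_j$, the vector $\delta_jQ$ is $\delta_{j+1}$ times a coefficient of at least one. Modulo $\mathcal O_j$, the vector $Qe_j$ equals $e_{j+1}$. Consequently

$$\nu Q^iu=0\ \ (i\le S-2),\qquad \nu Q^{S-1}u\ge1/S,\qquad vQ^je_1=0\ \ (j\le S-3),\qquad vQ^{S-2}e_1=1.\tag{14}$$

### B.2 No deployment policy serves both signs

**Lemma 8.** There are constants $\zeta,\varepsilon,c>0$ such that, for every $H\ge2S-1$ and every policy $\pi$,
$$[V_\varepsilon^*-V_\varepsilon(\pi)]+[V_{-\varepsilon}^*-V_{-\varepsilon}(\pi)]\ge c\rho H.$$

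*Proof.* We expand the value of every policy to first order in $z$, and then evaluate the first-order term for constant policies.

*Expansion.* Under $M_0$ the actions have no effect, so $J_0=\mathbb E_0^\pi J$ does not depend on $\pi$. On complete paths of states, observations and actions, the likelihood ratio of $M_z$ to $M_0$ is

$$\prod_{t=0}^{H-2}(1+zY_t),\qquad Y_t=\frac{hA_t\,(uv)(Z_t,Z_{t+1})}{(I+hQ)(Z_t,Z_{t+1})}.$$

Under $M_0$, conditionally on the path through $A_t$, the variable $Y_t$ has mean zero and second moment at most $h+2h^2\le2h$.

Let $W_{k,t}$ be the coefficient of $z^k$ in the product of the first $t$ factors. Then $W_{0,t}=1$ and $W_{k,t+1}=W_{k,t}+Y_tW_{k-1,t}$. Martingale increments are orthogonal, so induction on $k$ gives

$$\mathbb E_0W_{k,t}^2\le(2hH)^k\le1.$$

Since $0\le J\le H$ and $|z|\le1/2$, it follows that

$$\big|\mathbb E_z^\pi J-J_0-zG(\pi)\big|\le2Hz^2,\qquad G(\pi)=\mathbb E_0^\pi\Big[J\sum_tY_t\Big].\tag{15}$$

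*Constant policies.* The policy that always plays sign $a$ has $G(\pi)=aG_0$, where

$$G_0=\frac{d}{dz}\Big|_{z=0}\sum_{t<H}\nu\big(I+h(Q+z\,uv)\big)^te_1=\sum_{k\ge1}\binom H{k+1}h^k\chi_k,$$

$$\chi_k=\sum_{i+j=k-1}(\nu Q^iu)(vQ^je_1).$$

Put $m=2S-2$. By (14), $\chi_k=0$ for $k<m$, and $\chi_m\ge1/S$. Also $|\chi_k|\le2k6^{k-1}\le12^k$, and $\binom H{k+1}\le\binom H{m+1}H^{k-m}$ for $k\ge m$. Therefore

$$G_0\ge\binom H{m+1}h^m\Big[\frac1S-12^m\sum_{l\ge1}(12\zeta)^l\Big].$$

Choose $\zeta$ so that the bracket is at least $1/(2S)$. Because $H\ge m+1$, we have $\binom H{m+1}\ge(H/(m+1))^{m+1}$. Thus $G_0\ge c_0H$ for a constant $c_0\in(0,1]$.

*Comparison.* In each of $M_{\pm\varepsilon}$, compare $\pi$ with the constant policy of matching sign. When the two losses are added, the terms $\pm\varepsilon G(\pi)$ cancel. By (12) and (15), the sum is at least

$$\rho H(2\varepsilon c_0-8\varepsilon^2).$$

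Take $\varepsilon=c_0/8$. ∎

The lemma places no restriction on how a policy uses its deployment observations.

### B.3 What a window reveals

**Lemma 9.** The models $M_{\pm\varepsilon}$ give identical probabilities to all tests of length $L$ if $L\le2S-3$, or if $\eta=0$ and $L\le2S-2$.

If $L\le H$ and $\rho L\le1/4$, then each test of length $L$ in the symbols $\pm1$ has probability at least $2^{-L-1}$ in both models. Its two probabilities differ by at most $2^{-L}\Gamma$, where

$$\Gamma=C\big[\rho L\,(L/H)^{2S-2}+\eta(\rho L)^2(L/H)^{2S-3}\big].$$

*Proof.* Put $P=e_1\delta_1$. Multiplied by $2^L$, a test probability equals

$$\nu\,(I+2\rho x_0P)\,T_{a_0}\,(I+2\rho x_1P)\cdots T_{a_{L-2}}\,(I+2\rho x_{L-1}P)\,\mathbf 1.$$

Expand this as a sum of words in $P$, $Q$ and $uv$. Words without $uv$ contribute equally in the two models. Consider a word that contains $uv$ and has a nonzero contribution.

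*After its last $uv$.* We have $v\mathbf 1=0$ and $Q\mathbf 1=0$, and $P$ maps every column into $\mathcal O_1$. By (13), this part of the word contains at least one $P$ and at least $S-2$ factors $Q$.

*Before its first $uv$.* This part is nonempty because $\nu u=0$. The matrix $P$ maps every row into $\mathcal R_1$. By (13), there are two possibilities:

- It begins with $Q$ and contains at least $S-1$ factors $Q$.
- It begins with $P$ and contains at least $S-2$ factors $Q$. In this case $\nu P=\eta\delta_1$ supplies a factor $\eta$.

Let $i$ count the factors $P$ in the whole word, and let $j$ count the factors $Q$ or $uv$. In the first case, $i\ge1$ and $j\ge2S-2$. In the second, $i\ge2$ and $j\ge2S-3$, with an extra factor $\eta$. Since $j\le L-1$, the claims of exact equality follow.

For given $i$ and $j$, the products of the norms of the factors, summed over all such terms, total at most

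$$\frac{(2\rho L)^i}{i!}\,\frac{(7hL)^j}{j!}.$$

Sum this over the two ranges, using $\rho L\le1/4$ and $hL\le1/8$, to obtain $\Gamma$.

Finally, conditionally on any hidden path, a test has probability at least $2^{-L}(1-2\rho)^L\ge2^{-L-1}$. ∎

### B.4 Adaptive record overlap

Include the learner's random seed in its training record, and let $\Lambda_\pm$ be the laws of that record under $M_{\pm\varepsilon}$. Losses are nonnegative, so we may integrate Lemma 8 against the common part of $\Lambda_+$ and $\Lambda_-$. This shows that every learner has expected loss at least

$$\tfrac12\,c\rho H\,\big(1-\operatorname{TV}(\Lambda_+,\Lambda_-)\big)\tag{16}$$

in one of the two models.

Given the earlier record, the probability of a window is its test probability multiplied by an action weight that is the same in both models. For each observation word, these weights sum to one over action words.

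In the setting of Theorem 1(ii), Lemma 9 therefore gives $\Lambda_+=\Lambda_-$. Taking $\rho=1/4$ in (16) proves that part.

For part (i), suppose $\rho L\le1/4$. The conditional $\chi^2$ divergence of one window is at most

$$2^L\cdot\frac{(2^{-L}\Gamma)^2}{2^{-L-1}}=2\Gamma^2.$$

The inequality $\mathrm{KL}\le\chi^2$, the chain rule and Pinsker's inequality give $\operatorname{TV}(\Lambda_+,\Lambda_-)\le\Gamma\sqrt N$.

Choose $\rho=c_1F(N,H/L)/H$ with $c_1\le1/4$. Equivalently,

$$\rho L=c_1\min\Big\{1,\ \frac{(H/L)^{S-3/2}}{(\eta^2N)^{1/4}},\ \frac{(H/L)^{2S-2}}{\sqrt N}\Big\}.$$

Then $\Gamma\sqrt N\le C(c_1+c_1^2)$, which is at most $1/2$ for a small constant $c_1$. Equation (16) gives $R_{S,\eta}(N,L,H)\ge cF(N,H/L)$. This completes the proof of Theorem 1. ∎

## C Proof of Proposition 3

**State resets, upper bound.** Choose each window's start uniformly among the $S+1$ options. Fit all the resulting test probabilities as in Section 3.3, and let $w$ be the largest discrepancy over all starts. Again $\mathbb Ew\le CN^{-1/2}$.

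Apply Lemma 4 to the functionals $(\delta_i,-\delta_i)$. It shows that the two blocks of every $f\in K$ differ by at most $w$ in each coordinate.

If $d>S$, then $\operatorname{span}(b_1,\dots,b_{S+1})$ contains a vector of Euclidean norm $\sigma_{S+1}$ whose first block is zero. This vector lies in $\mathcal E\subseteq K$, so $\sigma_{S+1}\le\sqrt S\,w$. By Lemma 5,

$$y_k\le y_{S+1}\le CH^{S-1}w\qquad(k>S).$$

The terms of (9) with $k\le S$ are at most $CH^{S-2}w$. Hence $\Delta\le CH^{S-1}w$, and the expected loss is at most $\min\{H,CH^SN^{-1/2}\}$.

**State resets, lower bound.** Use the pair $M_{\pm\varepsilon}$. In Lemma 9, the argument about the part of a word after its last $uv$ does not involve the starting law. It gives $i\ge1$ and $j\ge S-1$ for every start, so we may take $\Gamma=C\rho L(L/H)^{S-1}$. Apply Section B.4 with

$$\rho L=c_1\min\{1,(H/L)^{S-1}N^{-1/2}\}.$$

**Predictive rank.** This class contains $\mathcal C(S,0)$, so Theorem 1 supplies the lower bound.

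For the upper bound, fit a process of predictive rank at most $S$ whose residual is within $N^{-1/2}$ of the infimum. Replace the states in Appendix A by the disjoint union of the two processes' histories, and define

$$(B_{x,a}f)(\mathsf h)=\mathbb P(x\mid\mathsf h)\,f(\mathsf hxa),$$

with value zero when $\mathbb P(x\mid\mathsf h)=0$. Let $\alpha f$ be the difference of the values of $f$ at the two empty histories.

Equations (4) and (5) still hold, and the span $E$ of the test functions has dimension at most $n=2S$. John's theorem, applied to the supremum-norm ball of $E$, supplies a Euclidean norm satisfying (3). Sections A.2 and A.3 then apply without change. They give $\Delta\le CH^{2S-2}w$, so planning in the fitted process has expected loss at most $\min\{H,CH^{2S-1}N^{-1/2}\}$. ∎
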